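\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\BX{\mathbf{X}}
\def\CT{\mathcal{T}}
\def\E{\mathbb{E}}
\def\wo{\widetilde{\omega}}

\begin{document}

\title{An Elementary Analysis of the Information Flow Bound\\ on Continual Learning Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Continual learning (CL) methods often protect earlier tasks by freezing part of a network. The main theorem of Andle and Yasaei Sekeh bounds the performance difference between a freely trained and a frozen network from below by an increasing function $g(\eta)$ of the correlation $\eta$ between consecutive layers. We prove this statement in two lines, with an explicit $g$ and no additional hypothesis. The proof is short because the statement does not require $g$ to be positive, and we show that our bound is optimal given the label distribution and the output range. The original appendix claims more, namely a positive multiple of $\eta$. We do not prove that stronger form: we show that it is false, for either sign of the performance difference. Finally, under explicit further assumptions and with the correlation measured across the two networks, we obtain a sharp bound that vanishes as $\eta\to1$.
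\end{abstract}

\section{Introduction}
A network trained on one task after another tends to lose what it learned first~\cite{mccloskey}. Common remedies penalize changes to important weights~\cite{ewc} or freeze those weights~\cite{packnet}, so one would like to know what freezing a given layer costs. Andle and Yasaei Sekeh~\cite{AS} approach this through \emph{information flow}, the average correlation $\Delta_t$ between the filters of a layer and those of the next. Their main performance result~\cite[Theorem~3]{AS}, which combines their first two theorems, reads
\begin{equation}\label{eq:main}
\Delta_t\ge\eta\quad\Longrightarrow\quad d\ge g(\eta),\qquad g\text{ an increasing function},
\end{equation}
where $d$ is the risk of the freely trained network minus that of the frozen one.\footnote{Theorem numbers and comments on proofs refer to the arXiv version of~\cite{AS}.} Their argument, the only one we know, passes through task-useful layers, a second-order Taylor approximation, a Hessian eigenvalue and Lipschitz estimates for the activations. We ask two questions:
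\begin{itemize}
\item[(1)] {\it How much of this is needed to prove (\ref{eq:main})?}
\item[(2)] {\it For which functions $g$ is (\ref{eq:main}) true?}
\end{itemize}
The second question matters because the theorem has two readings. The \emph{stated form} asks only that $g$ be increasing. The \emph{positive form}, which the appendix of~\cite{AS} claims and its discussion relies on, has $g(\eta)=\kappa\eta$ with $\kappa>0$. Our contributions are:
\begin{itemize}
\item Proving the stated form in full, from the triangle inequality and $\Delta_t\le1$ (Theorem~\ref{thm:main}).
\item Refuting the positive form, and finding all valid $g$ that depend only on the label distribution and the output range (Theorem~\ref{thm:sharp}).
\item Deriving a variant of (\ref{eq:main}) in which correlation does control the cost of freezing, by a known model stitching argument (Theorem~\ref{thm:cross}).
\end{itemize}

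\paragraph{Organization:} Section~\ref{sec:form} fixes the definitions. Section~\ref{sec:study} states the results and their ingredients. Sections~\ref{sec:rw} and~\ref{sec:dis} compare them with earlier work, and the appendices contain complete proofs. The proof of (\ref{eq:main}) is Appendix~\ref{app:main} alone.

\section{Problem Formulation}\label{sec:form}
We use the setting of~\cite{AS}. Task $t$ is a random pair $(\BX_t,T_t)$ whose label lies in a finite set of classes $\CT\subset\mathbb{R}$. Expectations are taken over this pair.

\noindent{\it Notations:}
\begin{itemize}
\item $F=f^{(L)}\circ\dots\circ f^{(1)}$: a network with values in $\CT$. Layer $l$ has $M_l$ filters, and $f^{(l)}_i$ denotes the output of the $i$-th one when the network receives $\BX_t$.
\item $h_\omega=\sum_F w_FF$: the score at parameters $\omega$, a weighted combination of networks. This is $-\ell_t(\omega)$ in~\cite{AS}. Our results also allow any other bounded real score.
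\item $R_t(\omega)=-\E[T_t\,h_\omega(\BX_t)]$: the risk on task $t$.
\item $\omega^*_t$, $\wo^*_t$: the parameters after training on task $t$, with layer $l$ free and frozen respectively.
\item $[a,b]$: an interval containing the values of the scores being compared. One exists because $\CT$ is finite. For single networks or convex combinations, $[\min\CT,\max\CT]$ will do.
\item $D=(b-a)\,\E|T_t|$.
\end{itemize}
As in~\cite{AS}, hidden filters have mean $0$ and variance $1$ given $T_t$. (If the network outputs were normalized too, every risk would be zero.) The conditional Pearson correlation of two filters, averaged over labels, is then the expectation of their product.

\begin{definition}{\rm (Task-Sensitive Layer)} Layer $l$ is sensitive at level $\eta\ge0$ if
\[
\Delta_t:=\frac1{M_lM_{l+1}}\sum_{i=1}^{M_l}\sum_{j=1}^{M_{l+1}}\Big|\E\big[f^{(l)}_if^{(l+1)}_j\big]\Big|\ \ge\ \eta .
\]
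\end{definition}

\begin{definition}{\rm (Task-Useful Layer)} Layer $l$ is useful at level $\gamma$ if $\E[T_t\,G(f^{(l)}(K(\BX_t)))]\ge\gamma$ for some maps $K$ and $G$, with $G$ taking values in $\CT$.
\end{definition}

\begin{definition}{\rm (Performance Difference and Forgetting)} These are
\[
d:=R_t(\omega^*_t)-R_t(\wo^*_t),\qquad \widetilde{EO}_t:=R_t(\wo^*_{t+1})-R_t(\omega^*_t).
\]
\end{definition}

\section{Performance Study of a Frozen Layer}\label{sec:study}
We first prove (\ref{eq:main}) and determine how far it can be improved. We then turn to forgetting, and last to a different way of measuring the correlation.

\subsection{Performance Analysis}
The following is~\cite[Theorem~3]{AS} with $g$ made explicit.

\begin{theorem}\label{thm:main}
Fix any $c>0$. If layer $l$ is sensitive at level $\eta$, then
\[
d\ \ge\ g(\eta):=-D-c\,(1-\eta),
\]
and $g$ is strictly increasing.
\end{theorem}

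No smoothness or optimality is assumed, so the theorem covers both the convergent and the optimal parameters considered in~\cite{AS}. It also holds for any other connectivity measure with values in $[0,1]$.

This $g$ is never positive, and its slope is arbitrary, so the bound says nothing about the influence of sensitivity. The next theorem shows that a longer proof could not repair this.

\begin{theorem}\label{thm:sharp}
Fix a label distribution and an interval $[a,b]$ with $D>0$. There are a network with scores in $[a,b]$, a task $t$ with this label distribution, and two choices of task $t-1$, such that freezing layer $1$ after task $t-1$ gives
\[
d=0\quad\text{for the first choice},\qquad d=-D\quad\text{for the second}.
\]
In both cases every training stage ends at a global optimum, $\wo_t^*\ne\omega_t^*$, and $\Delta_t=1$ in the free and in the frozen network. Consequently:
\begin{itemize}
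\item[\rm(i)] A function $g$ on $[0,1]$ satisfies (\ref{eq:main}) for all instances with this label distribution and output range if and only if $g\le-D$ everywhere.
\item[\rm(ii)] The positive form of (\ref{eq:main}) is false. It remains false if $\kappa$ may depend on the whole instance, and if $d$ is replaced by $-d$ or $|d|$.
\end{itemize}
\end{theorem}

As $c\to0$, the functions of Theorem~\ref{thm:main} converge uniformly to the best bound allowed by (i).

\subsection{Forgetting Analysis}
Theorem~\ref{thm:main} bypasses the intermediate results of~\cite{AS}, but these follow just as quickly. Part (i) below is their Theorem~1, under the convention on labels used in its proof. Part (ii) gives the displayed inequalities of their Theorems~2 and~4.

\begin{corollary}\label{cor}
{\rm(i)} If all labels are at least $1$, a layer that is sensitive at level $\eta$ is useful at level $\eta$.\\
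{\rm(ii)} Let $c>0$ and $\Gamma=\max_{y\in\CT}y^2$, and put $\epsilon(\gamma)=D+c\,(\Gamma+1-\gamma)$, a strictly decreasing function. If layer $l$ is useful at level $\gamma$, then
\[
d>-\epsilon(\gamma)\qquad\text{and}\qquad\widetilde{EO}_t<\epsilon(\gamma).
\]
\end{corollary}

As with Theorem~\ref{thm:main}, these inequalities express only that the scores are bounded.

\subsection{A Bound on $d$ Using Correlation Across Networks}
The quantity $\Delta_t$ is computed inside one network, so it cannot tell whether the frozen layer supplies the features that the new task needs. We therefore compare layer $l$ of the \emph{frozen} network with layer $l+1$ of the \emph{free} one. In this subsection the score is the real output of a single network.

Let $U\in\mathbb{R}^{M_l}$ be the output of layer $l$ at its frozen weights, for any fixed choice of the earlier layers. Let $V\in\mathbb{R}^{M_{l+1}}$ be the output of layer $l+1$ at $\omega_t^*$, and write $h_{\omega^*_t}(\BX_t)=H(V)$, where $H$ consists of the later layers. Of the normalization we keep only $\E U_i^2=\E V_j^2=1$. We assume:
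\begin{itemize}
\item[\bf A1] Filter $j$ of layer $l+1$ is $u\mapsto\sigma_j(w_j\cdot u+\beta_j)$, with $w_j,\beta_j$ unconstrained, $\sigma_j$ being $1$-Lipschitz, and $\sigma_j\circ\sigma_j=\sigma_j$.
\item[\bf A2] $H$ is $\Lambda$-Lipschitz in the Euclidean norm.
\item[\bf A3] The weights of the layers other than $l$ can be chosen independently, and $\wo^*_t$ minimizes $R_t$ over them.
\end{itemize}
The activations in A1 include the identity, ReLU, and standardized ReLU, which has the form $z\mapsto\max(z,z_0)$.

\begin{theorem}\label{thm:cross}
Under A1--A3, if $\frac1{M_lM_{l+1}}\sum_{i,j}|\E[U_iV_j]|\ge\eta\ge0$, then
\begin{equation}\label{eq:cross}
d\ \ge\ -\Lambda\sqrt{M_{l+1}\,\E[T_t^2]\,(1-\eta^2)} .
\end{equation}
For each $\eta\in[1/\sqrt2,1]$ there is an instance with equality.
\end{theorem}

The right side of (\ref{eq:cross}) increases to $0$ as $\eta\to1$. Thus high correlation across the two networks guarantees that freezing costs little.

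\subsection{Key Components of the Proofs}
\paragraph{\it Theorem~\ref{thm:main}} {\bf(I)} Two scores differ by at most $b-a$. {\bf(II)} A correlation is at most $1$.

\paragraph{\it Theorem~\ref{thm:sharp}} {\bf(I)} Two distributions with mean $0$ and variance $1$ can have disjoint supports, so a normalized filter can carry either the best or the worst prediction. {\bf(II)} Copying that filter to the next layer gives $\Delta_t=1$ in both cases.

\paragraph{\it Theorem~\ref{thm:cross}} {\bf(I)} Some single frozen filter predicts $V$ with mean squared error at most $M_{l+1}(1-\eta^2)$. {\bf(II)} Layer $l+1$ can implement this prediction.

\section{Related Work}\label{sec:rw}
Two lines of research bear on our results.

\paragraph{Information Flow and Forgetting:} The definitions in Section~\ref{sec:form} and the statement (\ref{eq:main}) are due to Andle and Yasaei Sekeh~\cite{AS}. Usefulness as correlation with the label, and the associated loss, appear earlier in Ilyas et al.~\cite{ilyas}. The Taylor argument in~\cite{AS} is adapted from Mirzadeh et al.~\cite{mirzadeh}. Craig et al.~\cite{craig} study the same performance difference for adversarial robustness. One of their estimates compares the outputs of the two networks directly, as Appendix~\ref{app:main} does, on the way to a bound in terms of weights. We know of no earlier counterexample to the positive form of (\ref{eq:main}).

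\paragraph{Model Stitching:} Joining the lower part of one network to the upper part of another by a linear map goes back to Lenc and Vedaldi~\cite{lenc}. Bansal et al.~\cite{bansal} note that this map can be absorbed into an adjacent layer, and Csisz\'arik et al.~\cite{csiszarik} study its least-squares fit. Insulla et al.~\cite[Theorem~1]{insulla} bound the stitched risk through a Lipschitz constant and a linear regression error. Theorem~\ref{thm:cross} applies that argument to the loss and the averaged correlation of~\cite{AS}, and we claim no novelty for the method.

\section{Discussion}\label{sec:dis}
\paragraph{Sign of the Bound:} If $\omega_t^*$ is a global minimizer, then $\wo_t^*$ is one of its competitors, so $d\le0$. This alone might suggest a misprinted sign in~\cite{AS}. Theorem~\ref{thm:sharp}(ii) shows that reversing the sign does not rescue the positive form.

\paragraph{Comparison with the Original Argument:} Two steps in the derivation of the positive form fail. First, the proof of~\cite[Theorem~1]{AS} bounds $\Delta_t$ above by a multiple of $\sum_i\E[T_tf^{(l)}_i]$. That sum is zero, because $\E[f_i^{(l)}\mid T_t]=0$. Second, the proof of~\cite[Theorem~2]{AS} replaces $d$ by the quadratic term of its Taylor expansion at $\wo_t^*$. In our first example the gradient there vanishes and the Hessian is positive definite, yet the quadratic term is $\pi^2D/2$ while $d=0$ (Appendix~\ref{app:sharp}). These observations do not bear on the experiments in~\cite{AS}, and we have not treated their mask bound (Theorem~5).

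\section{Conclusion}
The information flow bound holds as stated, by a two-line argument, while its positive form is false. Correlation between consecutive layers of one network therefore does not by itself determine the cost of freezing. Under A1--A3, correlation between the frozen and the free network does bound that cost.

\appendix
\section*{Appendices}
We write $(\BX,T)$ for $(\BX_t,T_t)$. None of the proofs uses a result from the references.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Both scores lie in $[a,b]$, so
\begin{equation}\label{eq:range}
|d|=\big|\E\big[T\,\big(h_{\wo^*_t}(\BX)-h_{\omega^*_t}(\BX)\big)\big]\big|\le(b-a)\,\E|T|=D .
\end{equation}
An average of absolute correlations is at most $1$, so $\eta\le\Delta_t\le1$ and $d\ge-D\ge-D-c(1-\eta)$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Let $P_+$ be uniform on $\{-1,1\}$. Let $P_-$ give mass $3/4$ to $0$ and mass $1/8$ to each of $\pm2$. Both have mean $0$ and variance $1$. Consider the network with parameter $w\in\mathbb{R}^3$ and layers
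\[
f^{(1)}(x)=w\cdot x,\qquad f^{(2)}(u)=u,\qquad f^{(3)}(u)=H(u):=a+(b-a)\sin^2(\pi u/2).
\]
The function $H$ has values in $[a,b]$, equals $b$ on the support of $P_+$, and equals $a$ on the support of $P_-$. The proof uses only these properties. In particular, when $a,b\in\CT$ one may instead take a label-valued step function.

For $S\subseteq\{1,2,3\}$ define a task $\mathcal D_S$ as follows. Draw $T$ from the given label distribution, and then draw $X_1,X_2,X_3$ independently given $T$. If $T>0$, let $X_k\sim P_+$ for $k\in S$ and $X_k\sim P_-$ for $k\notin S$. If $T\le0$, exchange $P_+$ and $P_-$. Then, almost surely,
\[
T\,H(X_k)=\begin{cases}\max(aT,bT),&k\in S,\\ \min(aT,bT),&k\notin S.\end{cases}
\]
Every score $h\in[a,b]$ satisfies $Th\le\max(aT,bT)$. Hence the basis vector $w=e_k$ is a global minimizer of the risk when $k\in S$. When $k\notin S$, its risk exceeds the minimum by $(b-a)\E|T|=D$. For every $k$, both hidden filters at $w=e_k$ equal $X_k$, so they are normalized given $T$ and $\Delta_t=1$.

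Let task $t$ be $\mathcal D_{\{1,2\}}$, with $\omega_t^*=e_1$. If task $t-1$ is $\mathcal D_{\{2\}}$, freezing at its optimum $e_2$ gives $\wo_t^*=e_2$ and $d=0$. If task $t-1$ is $\mathcal D_{\{3\}}$, freezing at its optimum $e_3$ gives $\wo_t^*=e_3$ and $d=-D$.

Both instances are sensitive at every level $\eta\in[0,1]$. The second forces $g(\eta)\le-D$, and by (\ref{eq:range}) this condition is also sufficient. This proves (i). The first has $d=-d=|d|=0<\kappa\eta$ for all $\kappa>0$ and $\eta\in(0,1]$, which proves (ii). \qed

\paragraph{Remarks on the first instance.} Both networks attain the pointwise optimum. So $d=0$ persists if the later layers are made trainable, as long as the scores stay in $[a,b]$.

For the claim in Section~\ref{sec:dis}, note that $H'(X_2)=0$ and $-T H''(X_2)=\frac{\pi^2}2(b-a)|T|$ almost surely, and that $\E[\BX\BX^{\top}\mid T]=I$. Therefore $\nabla R_t(e_2)=0$ and $\nabla^2R_t(e_2)=\frac{\pi^2}{2}D\,I$. The quadratic Taylor term is $\frac12\cdot\frac{\pi^2}2D\,\|e_1-e_2\|^2=\pi^2D/2$.

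\section{Proof of Corollary~\ref{cor}}
(i) Let $G$ be constant, equal to some $y\in\CT$. Then $\E[Ty]\ge1\ge\Delta_t\ge\eta$.

\noindent(ii) A product of two labels is at most $\Gamma$, so usefulness gives $\gamma\le\Gamma$ and hence $\epsilon(\gamma)>D$. The estimate (\ref{eq:range}) holds for any two scores in $[a,b]$, so $|d|\le D$ and $|\widetilde{EO}_t|\le D$. \qed

\section{Proof of Theorem~\ref{thm:cross}}
Put $M=M_{l+1}$. By averaging, there is an index $i$ such that the numbers $r_j=\E[U_iV_j]$ satisfy $\frac1M\sum_j|r_j|\ge\eta$. By Cauchy--Schwarz, $\sum_jr_j^2\ge M\eta^2$.

Form a network from the first $l$ layers that produce $U$, followed by the filters $\widehat V_j=\sigma_j(r_jU_i)$, followed by $H$. By A1 and A3 it is a competitor of $\wo_t^*$. Since $V_j$ lies in the range of $\sigma_j$, we have $\sigma_j(V_j)=V_j$, and so $|\widehat V_j-V_j|\le|r_jU_i-V_j|$. Hence
\[
\E\|\widehat V-V\|^2\le\sum_j\E\big[(r_jU_i-V_j)^2\big]=\sum_j(1-r_j^2)\le M(1-\eta^2).
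\]
Using A3, A2 and Cauchy--Schwarz in turn,
\[
-d\le\E\big[T\big(H(V)-H(\widehat V)\big)\big]\le\Lambda\,\E\big[|T|\,\|V-\widehat V\|\big]\le\Lambda\sqrt{\E[T^2]\,M(1-\eta^2)} .
\]

For equality, let $\eta\in[1/\sqrt2,1]$ and $s=\sqrt{1-\eta^2}$, so that $s\le\eta$. Take independent uniform signs $T$ and $U$, and set $V=U(\eta+sT)$ and $\BX=(U,V)$. Then $\E U^2=\E V^2=1$ and $\E[UV]=\eta$. Let layer $1$ be one linear filter, let layer $2$ be one affine filter, and fix the last layer as
\[
H(v)=\max\{-s,\ \min\{s,\ |v|-\eta\}\}.
\]
Here $\Lambda=M=\E[T^2]=1$. The free network passes $V$ to $H$ and outputs $sT$. Its risk is $-s$, which is minimal because $|H|\le s$. If layer $1$ is frozen so that it outputs $U$, every score is independent of $T$ and has risk $0$. Thus $d=-s$, which is equality in (\ref{eq:cross}). \qed

\end{document}
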